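# The Price of Non-Convexity in Online Buffering: Tight Regret Bounds against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer has to meet a stream of demands under changing price functions and may keep up to $B$ units in stock. Geulen, Vöcking and Winkler gave two algorithms with regret $O(\sqrt{BT\log N})$ with respect to $N$ experts over $T$ steps. One is randomized and needs an oblivious adversary. The other is deterministic and needs convex costs. We show that the two restrictions cannot be dropped together, and we determine what is lost.

Assume that marginal prices lie in $[0,1]$, that the buyer sees the current step before buying, and that $T\ge 3B\log_2N$. Let every cost function be within $\gamma$ of a convex function, for instance because of an ordering fee $\gamma$. Then the optimal regret of deterministic algorithms, and of randomized algorithms against an adaptive adversary, is

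$$\Theta\left(\sqrt{BT\log N}+T\min\left\{\gamma,\ (\gamma/B)^{1/3},\ 1\right\}\right).$$

We also determine the long-run regret per step, up to constant factors, when purchases are limited and the buyer has a larger buffer than the experts. No buffer of fixed size makes it vanish. Finally, for general non-convex costs, an oblivious adversary and fixed $B$ and $N$, we show that $\frac12\log_2T\pm O(1)$ random bits are necessary and sufficient for regret $O(\sqrt T)$.

## 1 Introduction

We study the role of convexity and randomness in the online buffering problem of Geulen, Vöcking and Winkler [11].

The problem is defined as follows. Step $t$ specifies a demand $d^t\in[0,1]$, a purchase limit $b^t\in[d^t,d^t+B]$ and a cost function $f^t$ on $[0,b^t]$. A buyer who purchases $x^t\in[0,b^t]$ units pays $f^t(x^t)$. The *level* of its buffer becomes $s^t=s^{t-1}+x^t-d^t$. The level starts at $s^0=0$ and has to stay between $0$ and the size of the buffer.

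As an example, think of a shop that can buy on a spot market at unit price $1$, or from a wholesaler at a varying unit price $\lambda^t$ plus a delivery fee $\gamma$. Then

$$f^t(x)=\min\{x,\ \gamma+\lambda^tx\}.$$

One advisor recommends ordering a lot today, and another recommends ordering it tomorrow. A shop that averages their advice pays the fee twice. A shop that commits to one of the days can be exploited by a wholesaler who watches its stock. Our results show that this example is a worst case among all cost functions within $\gamma$ of a convex function.

### 1.1 Experts and the Known Algorithms

There are $N\ge2$ experts, each with a buffer of integer size $B\ge1$. Expert $i$ buys $x_i^t$ units in step $t$ and then has level $s_i^t\in[0,B]$. Let $C^T_{\rm best}=\min_i\sum_{t\le T}f^t(x_i^t)$. The *regret* of an algorithm is its total cost minus $C^T_{\rm best}$, taken in expectation if the algorithm is randomized. An *oblivious* adversary fixes the input in advance. An *adaptive* adversary chooses each step knowing the algorithm's earlier purchases. For deterministic algorithms the two are equally strong.

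Throughout, the horizon $T\ge3B\log_2N$ is known, and we write

$$\Gamma=\sqrt{BT\ln N}.$$

The condition on $T$ gives $B\le\frac34\Gamma$ and $\Gamma\le T/2$.

Both algorithms of [11] build on the Weighted Majority Algorithm [13]. *Shrinking Dartboard (SD)* follows a random expert and rarely changes it. Its regret against an oblivious adversary is $O(\Gamma)$. *Weighted Fractional (WF)* buys the weighted average of the experts' purchases. It is deterministic and has regret $O(\Gamma)$ if all $f^t$ are convex. The same paper proves a lower bound of $\Omega(\Gamma)$ for linear costs.

### 1.2 Extending the Model towards Non-Convex Costs

We assume that $f^t(0)=0$ and that $f^t$ is nondecreasing and 1-Lipschitz, that is, *marginal* prices lie in $[0,1]$. The model in [11] only bounds the *average* price $f^t(x)/x$. The proofs there, however, charge at most $1$ for each additional unit. Proposition 11 shows that a bound on average prices alone does not permit sublinear regret.

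We introduce three parameters, all known to the algorithm.

- The *non-convexity* $\gamma\in(0,\infty]$: for every $t$ there is a convex function $g^t$ with $g^t\le f^t\le g^t+\gamma$.
- The *charging limit* $\ell\in\{1,\dots,B\}$: for every $t$ we have $b^t\le d^t+\ell$.
- The *extra capacity* $\Delta\ge0$: the algorithm's buffer has size $B+\Delta$.

The original problem corresponds to $\gamma=\infty$, $\ell=B$ and $\Delta=0$.

An algorithm may look at $d^t$, $b^t$, $f^t$ and the experts' purchases in step $t$, and may then buy any feasible amount. In [11], it has to choose a combination of experts before it sees the step. Our lower bounds therefore also hold in that protocol. Our algorithms do use the additional freedom.

### 1.3 Our Contribution

Define

$$\rho=\min\left\{\gamma,\ \left(\frac{\gamma}{B}\right)^{1/3},\ \left(\frac{\gamma}{\Delta}\right)^{1/2},\ \left(\frac{\ell}{B}\right)^{1/2},\ \frac{\ell}{\Delta}\right\},$$

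where division by zero gives $\infty$. Note that $0<\rho\le1$.

Our main result is that the optimal long-run regret per step against an adaptive adversary is $\Theta(\rho)$, with absolute constants. The deterministic *Weighted Potential* algorithm has regret at most $4\rho T+5\Gamma+\Delta/2$ (Theorem 4). Conversely, once $T\ge2600B/\rho^2$, an adaptive adversary forces regret $\Omega(\rho T)$ on every run of every algorithm (Theorem 8). It needs only two experts with fixed purchase schedules.

For $\Delta=0$, the optimal regret is $\Theta(\Gamma+\rho T)$ for all $T\ge3B\log_2N$. Three special cases are the following.

- In the original problem, the regret is $\Theta(T)$. So no algorithm combines the guarantees of SD and WF.
- With an ordering fee $\gamma=1$ and $\ell=B$, the regret is $\Theta(\Gamma+T/B^{1/3})$.
- With $\gamma=\infty$ and $\ell=1$, the regret is $\Theta(\Gamma+T/\sqrt B)$.

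The cube root has a simple explanation. Suppose that the experts buy lots of size $m$. Splitting the lots costs about $\gamma/m$ per step in fees. Rounding them lets the level deviate like a random walk, by about $\sqrt{mB}$ during the $B$ steps that it takes to empty a buffer. This costs about $\sqrt{m/B}$ per step. The two costs agree at $m=\gamma^{2/3}B^{1/3}$.

We then ask how much randomness is needed against an oblivious adversary. Consider the original problem and algorithms that use $r$ fair random bits in total, and let $k=2^r$. Theorems 5 and 9 place the optimal regret between

$$\Omega\left(\Gamma+\frac{T\sqrt{\min\{B,N,k\}}}{k}\right)\qquad\text{and}\qquad O\left(\Gamma+\frac{T\min\{B,N\}}{k}\right).$$

These bounds match if $B$ or $N$ is bounded. In that case, $\frac12\log_2\frac{T}{B\ln N}\pm O(1)$ bits are necessary and sufficient for regret $O(\Gamma)$. For bounded $B$, this number does not grow with $N$, whereas SD spends $\log_2N$ bits on its first choice alone. We leave the gap open when both $B$ and $N$ are large.

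Finally, convexity cannot be replaced by a weaker condition on the shape of the costs. Every fixed non-convex cost curve on $[0,1]$, combined with an arbitrarily small varying surcharge per unit, lets an adaptive adversary force linear regret (Theorem 10).

### 1.4 Related Work

The closest work is [11], from which we take the model, the FIFO accounting of costs and the $\Omega(\Gamma)$ bound. SD belongs to a family of expert algorithms that switch rarely [1, 10, 12]. Altschuler and Talwar [1] show that an adaptive adversary forces linear regret when every switch is charged. That argument does not apply to buffering, where switching is free and only its effect on the level matters. Indeed, WF withstands adaptive adversaries.

Learning with memory [2] and adversarial storage control [3] admit $\sqrt T$ regret for convex costs. Asgari and Neely [3] prove matching lower bounds for a leaking store without a capacity constraint. We are not aware of earlier bounds for buffering with expert advice that quantify the effect of non-convexity.

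Our potential follows the drift-plus-penalty method. Urgaonkar et al. [14] apply this method to batteries with stochastic inputs and obtain an optimality gap inversely proportional to the capacity. We measure the potential from a moving weighted average of the experts' levels, and we combine it with a partial rounding of their purchases. Braverman et al. [5] penalize deviations from a mixture of experts in the related setting of budget pacing.

Our adversary computes its prices by backward induction on a random walk. This idea is familiar from sequence prediction [8] and binomial option pricing [9]. Here the ordering fee is what makes it effective against fractional purchases. Measuring non-convexity by the distance to a convex function is classical; see [4].

Cosson and Massoulié [7] show that $2\log n$ random bits preserve the competitive ratio of an $n$-state metrical task system up to a factor of two. We use their view of the random seeds as a team of agents, and their application of the Birkhoff–von Neumann theorem. Matching quantiles of the level is what removes the dependence on the number of experts from our rounding error.

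### 1.5 Applications

Delivery fees and quantity discounts make procurement costs non-convex. The same can happen in the two applications discussed in [11]: a combustion engine burns fuel as soon as it runs, and a radio link may have a set-up cost. The parameter $\ell$ models the charging rate of a battery, and $\Delta$ models a reserve that the expert policies do not use. Adaptive adversaries are relevant when a supplier sets prices in response to a customer's earlier orders.

## 2 The Weighted Potential Algorithm

We first fix the weights. As in [11], let each expert serve the demand from its stock in FIFO order, valuing each unit at the average price of the step in which it was bought. Let $c_i^t\in[0,1]$ be the value of the units that expert $i$ uses in step $t$. Let $v_i^t\in[0,B]$ be the value of its remaining stock. Then

$$f^t(x_i^t)=c_i^t+v_i^t-v_i^{t-1}.$$

Set $\eta=\sqrt{\ln N/(BT)}$, so that $\eta BT=(\ln N)/\eta=\Gamma$. Let $q^t$ be the distribution with $q_i^t$ proportional to $\exp(-\eta\sum_{\tau<t}c_i^\tau)$, and put $q^0=q^1$. Let $X^t$ be the purchase in step $t$ of an expert drawn from $q^t$, and let $\bar x^t=\mathbf E X^t$.

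**Lemma 1** *The total variation distance between $q^t$ and $q^{t+1}$ is at most $\eta$. Moreover,*

$$\sum_t q^t\cdot c^t\le C^T_{\rm best}+\tfrac98\Gamma,\qquad \sum_t\mathbf Ef^t(X^t)\le C^T_{\rm best}+3\Gamma,\qquad \sum_t\bar x^t\le2T.$$

**Proof.** The first claim follows from $q_i^{t+1}\ge e^{-\eta}q_i^t$. For every sequence of losses in $[0,1]$, exponential weights satisfy

$$\sum_tq^t\cdot c^t\le\min_i\sum_tc_i^t+\frac{\ln N}{\eta}+\frac{\eta T}{8}$$

by [6, Theorem 2.2]. This gives the first inequality.

For vectors $a^t\in[0,B]^N$ with $a^0=0$, summation by parts gives

$$\sum_{t=1}^Tq^t\cdot(a^t-a^{t-1})=q^T\cdot a^T+\sum_{t<T}(q^t-q^{t+1})\cdot a^t\le B+\Gamma .$$

Taking $a_i^t=v_i^t$ yields the second inequality. Taking $a_i^t=s_i^t$ yields $\sum_t\bar x^t\le T+B+\Gamma\le2T$. ■

It is convenient to describe algorithms by the levels that they aim at. Extend $f^t$ to $\mathbb R$ by setting $f^t(x)=0$ for $x<0$ and $f^t(x)=f^t(b^t)+x-b^t$ for $x>b^t$. The extension is nondecreasing and 1-Lipschitz. A *plan of height $H$* is a sequence $\sigma^t\in[0,H]$ with $\sigma^0=0$ that is computed online. Its cost is

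$$\sum_tf^t(\sigma^t-\sigma^{t-1}+d^t).$$

A plan may thus discard units for free and exceed the purchase limit at unit price $1$. The next lemma shows that a real buyer can do as well, and that a buffer which is slightly too small does little harm.

**Lemma 2** *Given a plan of height $H\ge K$, an online algorithm with a buffer of size $K$ can achieve the cost of the plan plus at most $(H-K)T/K$.*

**Proof.** Let $\xi=\sigma^t-\sigma^{t-1}+d^t$. The feasible purchases form the interval

$$\left[\max\{0,\,d^t-s^{t-1}\},\ \min\{b^t,\,K+d^t-s^{t-1}\}\right],$$

which contains $d^t$. The algorithm buys the point $x$ of this interval that is closest to $\xi$. Call $f^t(x)-f^t(\xi)$ the *extra cost*. The deficit $D^t=\sigma^t-s^t$ changes by $\xi-x$. If $x\ne\xi$, we assign the step to the first of the following cases that applies.

1. $x=0>\xi$. The extra cost is zero and the deficit falls.
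2. $x=b^t<\xi$. The extra cost is $-(\xi-x)$ and the deficit rises by $\xi-x$.
3. *Shortage:* $x>\xi$ and $s^t=0$. The extra cost is at most $x-\xi$. The deficit falls by $x-\xi$, to $\sigma^t\ge0$.
4. *Overflow:* $x<\xi$ and $s^t=K$. The extra cost is at most zero, and $D^t\le H-K$.

Consider the potential $(D^t-\tau)^+$ with a threshold $\tau$ that is initially $0$. Just before every overflow we set $\tau=H-K$. Just before every shortage we set $\tau=0$. In each of the four cases, the extra cost plus the change of the potential during the step is at most zero.

Raising $\tau$ does not increase the potential, and lowering it increases the potential by at most $H-K$. From an overflow to the next shortage, the buffer goes from full to empty, which takes at least $K$ steps. Hence $\tau$ is lowered at most $T/K$ times. The potential starts at zero and is nonnegative, so the lemma follows. ■

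The following lemma interpolates between following a random expert and buying the average. It is the source of the cube root.

**Lemma 3** *Let $X$ take finitely many values in $[0,b^t]$, let $\bar x=\mathbf EX$, and let $m>0$. There is a random variable $Y\in[0,b^t]$, whose law does not depend on $f^t$, such that*

$$\mathbf EY=\bar x,\qquad \operatorname{Var}Y\le m\bar x,\qquad \mathbf Ef^t(Y)\le\mathbf Ef^t(X)+\gamma\bar x/m .$$

**Proof.** For every event $A$ of positive probability, Jensen's inequality for $g^t$ gives

$$f^t(\mathbf E[X\mid A])\le\mathbf E[f^t(X)\mid A]+\gamma. \tag{1}$$

If $\bar x\ge m$, take $Y=\bar x$ and apply (1). If $X\le m$ almost surely, take $Y=X$.

Otherwise, let $A$ be the event that $X>m$ or that an independent coin of bias $\beta$ shows heads. The mean $\mathbf E[X\mid A]$ is continuous in $\beta$. It exceeds $m$ for $\beta=0$ and equals $\bar x<m$ for $\beta=1$. Choose $\beta$ so that it equals $m$.

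Let $Y=m$ on $A$ and $Y=X$ elsewhere. Then $\mathbf EY=\bar x$ and $Y\le m$, so $\mathbf EY^2\le m\bar x$. Furthermore, $\Pr[A]\le\bar x/m$, and (1) gives the bound on the cost. ■

The *Weighted Potential (WP)* algorithm plans to hold the weighted average of the experts' levels plus a safety stock $z\in[0,W]$. It pays a penalty when this stock is low. We set

$$W=\Delta+\rho B,\qquad \Phi(z)=\frac{(W-z)^2}{2W}.$$

In step $t$, WP proceeds as follows.

1. Compute $y^t=\sum_iq_i^ts_i^t$.
2. Choose $z^t\in[0,W]$ minimizing $F^t(z)=f^t(y^t+z-\sigma^{t-1}+d^t)+\Phi(z)$.
3. Set $\sigma^t=y^t+z^t$ and buy as in Lemma 2.

**Theorem 4** *On every input with parameters $\gamma$ and $\ell$, algorithm WP with a buffer of size $B+\Delta$ has regret at most $4\rho T+5\Gamma+\Delta/2$.*

**Proof.** Extend $\Phi$ by $\Phi(z)=W/2-z$ for $z<0$ and $\Phi(z)=0$ for $z>W$. Then $\Phi$ is 1-Lipschitz and $\Phi'$ is $(1/W)$-Lipschitz. The function $F^t$ is nonincreasing for $z\le0$ and nondecreasing for $z\ge W$. Hence $z^t$ minimizes it over all of $\mathbb R$.

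Put $z^0=0$ and $\hat z=\sigma^{t-1}-\sum_iq_i^ts_i^{t-1}$. By Lemma 1, $|\hat z-z^{t-1}|\le\eta B$. For every $x$ we have

$$F^t(\hat z+x-\bar x^t)=f^t(x)+\Phi(\hat z+x-\bar x^t).$$

Let $Y^t$ be any random variable in $[0,b^t]$ with mean $\bar x^t$. Averaging over $x=Y^t$ gives

$$F^t(z^t)\le\mathbf Ef^t(Y^t)+\Phi(z^{t-1})+\eta B+\frac{\operatorname{Var}Y^t}{2W}.$$

We sum over $t$ and apply Lemma 1. The cost of the plan is at most

$$C^T_{\rm best}+4\Gamma+\frac W2+\sum_te^t,\qquad\text{where}\quad e^t=\mathbf Ef^t(Y^t)-\mathbf Ef^t(X^t)+\frac{\operatorname{Var}Y^t}{2W}.$$

We choose $Y^t$ according to which term attains the minimum in $\rho$.

- If $\rho=\gamma$, take $Y^t=\bar x^t$. Then $e^t\le\rho$ by (1).
- If $\rho=(\gamma/B)^{1/3}$ or $\rho=(\gamma/\Delta)^{1/2}$, then $\gamma/W\le\rho^2$. Lemma 3 with $m=\sqrt{2\gamma W}$ gives $e^t\le\bar x^t\sqrt{2\gamma/W}\le\sqrt2\,\rho\bar x^t$.
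- If $\rho=(\ell/B)^{1/2}$ or $\rho=\ell/\Delta$, then $\ell/W\le\rho$. Take $Y^t=X^t$. As $X^t\le2\ell$, we get $e^t\le\ell\bar x^t/W\le\rho\bar x^t$.

In all cases, $\sum_te^t\le3\rho T$. The plan has height $B+\Delta+\rho B$, so Lemma 2 adds at most $\rho T$. Finally, $W/2\le\Delta/2+\Gamma$. ■

With randomization, the algorithm need not see $f^t$ before buying. It can draw $Y^t$ and let $z^t$ be the point of $[0,W]$ closest to $\hat z+Y^t-\bar x^t$. The same proof bounds its expected regret against an adaptive adversary.

## 3 The Quantile Matching Algorithm

In this section, $\Delta=0$, and $\gamma$ and $\ell$ are arbitrary. Let $k=2^r$. We maintain $k$ plans of height $B$ deterministically and use $r$ random bits to select one of them at the start. By Lemma 2, the expected cost against an oblivious adversary is at most the average cost of the plans.

The *Quantile Matching (QM)* algorithm keeps the plans at the quantiles of the experts' levels. For $1\le j\le k$, let

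$$a_j^t=\min\Big\{a:\sum_{i:\,s_i^t\le a}q_i^t\ge j/k\Big\}.$$

Before step $t$, the plans occupy the levels $a_1^{t-1},\dots,a_k^{t-1}$. QM computes a permutation $\pi$ minimizing

$$\sum_jf^t\big(a^t_{\pi(j)}-a_j^{t-1}+d^t\big)$$

and moves the plan at $a_j^{t-1}$ to $a^t_{\pi(j)}$.

If there are few experts, a simpler rule does better. *Block Rounding* divides time into blocks of $B$ steps. At the start of a block, it rounds each $kq_i^t$ up or down to an integer $n_i$ so that $\sum_in_i=k$. It assigns $n_i$ plans to expert $i$, reassigning as few plans as possible. Each plan takes the level of its current expert.

**Theorem 5** *With $r$ random bits and against an oblivious adversary, QM has regret at most $4\Gamma+BT/k$, and Block Rounding has regret at most $5\Gamma+3NT/k$.*

**Proof.** Consider step $t$ of QM. By Lemma 1, there are random experts $I\sim q^t$ and $I'\sim q^{t-1}$ with $\Pr[I\ne I']\le\eta$.

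Partition $(0,1]$ into intervals of lengths $q_i^t$, ordered by increasing $s_i^t$. Draw $U$ uniformly from the interval of $I$ and put $P=\lceil kU\rceil$. Then $P$ is uniform on $\{1,\dots,k\}$. With $a_0^t=0$, we have $a_{P-1}^t\le s_I^t\le a_P^t$, and hence

$$\mathbf E[a_P^t-s_I^t]\le\frac1k\sum_{j=1}^k(a_j^t-a_{j-1}^t)\le\frac Bk .$$

Define $P'$ from $I'$ in the same way for time $t-1$. Since $a_{P'}^{t-1}\ge s_{I'}^{t-1}$,

$$a_P^t-a_{P'}^{t-1}+d^t\le x_I^t+(a_P^t-s_I^t)+|s_I^{t-1}-s_{I'}^{t-1}|.$$

As $f^t$ is nondecreasing and 1-Lipschitz, it follows that

$$\mathbf Ef^t(a_P^t-a_{P'}^{t-1}+d^t)\le\mathbf Ef^t(X^t)+B/k+\eta B .$$

The matrix with entries $k\Pr[P'=j',P=j]$ is doubly stochastic. By the Birkhoff–von Neumann theorem, it is a convex combination of permutation matrices. So the average cost under the best permutation is at most the left-hand side. Summing over $t$ and applying Lemma 1 proves the first bound.

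Now consider Block Rounding. A plan pays what its expert pays, plus at most $B$ in a step in which it is reassigned. Over any period, an expert pays at most $B$ more than its FIFO cost. A plan with $S$ reassignments therefore costs at most the FIFO costs of its experts plus $2BS+B$.

In each step, the distribution $(n_i/k)_i$ is within total variation distance $\eta B+N/(2k)$ of $q^t$. At each of the at most $T/B$ block boundaries, the fraction of plans that are reassigned is at most $\eta B+N/k$. The average cost is thus at most

$$\sum_tq^t\cdot c^t+T\Big(\eta B+\frac N{2k}\Big)+2T\Big(\eta B+\frac Nk\Big)+B\le C^T_{\rm best}+5\Gamma+\frac{3NT}{k}.\qquad■$$

## 4 Lower Bounds

We first check that the $\Omega(\Gamma)$ bound of [11, Theorem 4] holds for our more powerful algorithms when $\Delta=0$. After scaling, that instance has $T'=\lfloor T/(3B)\rfloor$ rounds, each with three phases of $B$ steps. The unit prices in the phases are $1/2$, a fair random bit, and $1$. The demands per step are $0$, $0$ and $1$, and we may take $b^t=1$. It is shown in [11] that the best expert has expected cost $BT'/2-\Omega(\Gamma)$.

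Suppose that an algorithm enters a round at level $s$, ends the first phase at level $a$, and leaves the round at level $s'$. It pays $(a-s)/2$ in the first phase. Afterwards it pays at least $s'$ if the bit is $0$, and $B-a+s'$ if the bit is $1$. Its expected cost in the round is therefore at least $B/2+(\mathbf Es'-s)/2$. These bounds sum to at least $BT'/2$, as required.

### 4.1 Ordering Fees

The adversary will price each lot so that no purchase is better for the buyer than a step of a fair random walk. The following inequality provides the price.

**Lemma 6** *Let $h,w>0$. Let $V:\mathbb R\to\mathbb R$ be convex, differentiable and 1-Lipschitz, and let $V'$ be $(1/w)$-Lipschitz. For every $z$ there is an $\omega\in[-1,1]$ such that, for all $u$,*

$$V(z+u)-\omega u+\frac hw(h-|u|)^+\ \ge\ \frac{V(z-h)+V(z+h)}2 .$$

**Proof.** Let $\omega=(V(z+h)-V(z-h))/(2h)$, and let $A$ denote the right-hand side. The convex function $G(u)=V(z+u)-\omega u$ equals $A$ at $u=\pm h$. Hence $G(u)\ge A$ for $|u|\ge h$.

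The function $G(u)-u^2/(2w)$ is concave. For $|u|<h$, this gives

$$G(u)\ge A-\frac{h^2-u^2}{2w}\ge A-\frac hw(h-|u|).\qquad■$$

We treat adaptive adversaries and limited randomness together by playing against $k$ buyers at once.

**Lemma 7** *Let $k,m,M,J$ be positive integers with $M$ even, and let $0<\kappa\le1/4$. Assume that*

$$m\le\ell,\qquad \kappa m\le\gamma,\qquad M\le\min\{N,2k,2m\},\qquad mJ\ge B,$$

$$\sqrt{MJ}\ge\max\{1/\kappa,\ 16k\Delta/m\},\qquad T\ge5mJ .$$

*Let $k$ buyers with buffers of size $B+\Delta$ receive the same input. An adversary that observes their past purchases can ensure that their average regret is at least*

$$\frac{T}{320\,k}\sqrt{\frac MJ},$$

*whatever they do. The demands and the experts' purchases are fixed in advance.*

**Proof.** The input uses three types of steps.

| Type | Demand | Limit | Cost function |
|---|---|---|---|
| fill | $0$ | $1$ | $0$ |
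| drain | $1$ | $1$ | $x$ |
| offer at price $p\in[\frac14,\frac34]$ | $0$ | $m$ | $f_p(x)=\min\{x,\ \kappa m+(p-\kappa)x\}$ |

The function $f_p$ is nondecreasing and 1-Lipschitz, with $f_p(0)=0$ and $f_p(m)=pm$. Since $f_p(x)-px=\min\{(1-p)x,\ \kappa(m-x)\}$, we have

$$\kappa\min\{x,m-x\}\le f_p(x)-px\le\gamma\qquad\text{for }x\in[0,m]. \tag{2}$$

In particular, all three types are admissible.

A *block* consists of $M$ offers followed by $m$ drain steps. A *round* consists of $J$ blocks followed by a *sweep*, which is made of $B$ fill steps and then $B$ drain steps. A round has at most $5mJ$ steps, so we can play at least $T/(10mJ)$ complete rounds. Any remaining steps have $d^t=b^t=0$.

Expert $i\le M$ buys $m$ units in the $i$-th offer of each block and one unit in each fill step. It buys nothing else. Any further experts copy expert 1. All experts are empty after each block and after each sweep.

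*The quantities we track.* Let $h=m/(2k)$. Give the experts $i<M$ the weight $\theta_i=1/(2k)$, and give expert $M$ the weight $\theta_M=(2k-M+1)/(2k)$. The weights are positive and sum to $1$. As $M$ is even, every $\theta_im$ is an odd multiple of $h$.

We compare the average of the buyers with the $\theta$-weighted average of the experts. Let $z$ be the difference in level, $R$ the difference in accumulated cost, and $u$ the difference in the current purchase. A step changes $z$ by $u$. Put

$$\Psi=R-z/2 .$$

In a fill step, $u\le0$ and $R$ does not change. In a drain step, $u\ge0$ and $R$ grows by $u$. In both cases,

$$\Psi\text{ grows by }|u|/2. \tag{3}$$

Now suppose that the buyers purchase $x_1,\dots,x_k$ in the $i$-th offer of a block. Their average purchase is $\theta_im+u$. The distance to $m\mathbb Z$ is subadditive, so

$$\frac1k\sum_j\min\{x_j,m-x_j\}\ \ge\ \operatorname{dist}(\theta_im+u,\,2h\mathbb Z)\ \ge\ (h-|u|)^+ .$$

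Together with (2), this shows that in an offer at price $p$,

$$\Psi\text{ grows by at least }(p-\tfrac12)u+\kappa(h-|u|)^+. \tag{4}$$

*The prices.* Let $w=h/(4\kappa)$ and define

$$V_0(z)=\begin{cases}z^2/(2w)&\text{if }|z|\le w,\\ |z|-w/2&\text{otherwise,}\end{cases}\qquad V_j(z)=\frac{V_{j-1}(z-h)+V_{j-1}(z+h)}2 .$$

We have $|z|-w/2\le V_0(z)\le|z|$. The function $V_0$ satisfies the hypotheses of Lemma 6, and averaging preserves them.

A round contains $n=MJ$ offers. Suppose that $j$ of them remain, including the current one. The adversary applies Lemma 6 to $V_{j-1}$ at the current $z$ and sets $p=\frac12-\frac\omega4$. By (4), Lemma 6 and $\kappa=h/(4w)$, the offer increases $\Psi$ by at least

$$\tfrac14\big(V_j(z)-V_{j-1}(z+u)\big).$$

Hence $\Psi+\frac14V_j(z)$, where $j$ counts the remaining offers, does not decrease in an offer. By (3), it does not decrease in a drain step either. Let $z_0$ and $z_1$ be the values of $z$ before and after the $J$ blocks. During the blocks, $\Psi$ grows by at least

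$$\tfrac14\big(V_n(z_0)-V_0(z_1)\big). \tag{5}$$

*The sweep.* After the fill steps, all experts are full, so $z\le\Delta$. After the drain steps, they are empty, so $z\ge0$. Thus $z$ travels a distance of at least $(|z_1|-\Delta)^+$ during the sweep. By (3), $\Psi$ grows by at least

$$\tfrac12(|z_1|-\Delta)^+\ge\tfrac14\big(V_0(z_1)-\Delta\big). \tag{6}$$

Adding (5) and (6), each round increases $\Psi$ by at least $\frac14(V_n(z_0)-\Delta)$.

*The gain per round.* Let $S_n$ be a sum of $n$ independent uniform signs. Hölder's inequality gives

$$\mathbf E|S_n|\ge\frac{(\mathbf ES_n^2)^{3/2}}{(\mathbf ES_n^4)^{1/2}}\ge\sqrt{n/3}\ge\frac{\sqrt n}2 .$$

By symmetry, $\mathbf E|z_0+hS_n|\ge h\,\mathbf E|S_n|$. Therefore

$$V_n(z_0)=\mathbf EV_0(z_0+hS_n)\ge\frac{h\sqrt n}2-\frac w2 .$$

The assumption on $\sqrt{MJ}$ says that $w/2\le h\sqrt n/8$ and $\Delta\le h\sqrt n/8$. So each round increases $\Psi$ by at least $h\sqrt n/16=m\sqrt{MJ}/(32k)$.

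Initially $\Psi=0$. At the end $z\ge0$, and so $R\ge\Psi$. The best expert pays at most the weighted average, so the average regret is at least $R$. Multiplying the gain per round by $T/(10mJ)$ proves the lemma. ■

**Theorem 8** *For $T\ge2600B/\rho^2$, an adaptive adversary with two experts forces regret at least $\rho T/5200$ on every run of every algorithm with a buffer of size $B+\Delta$.*

*For $\Delta=0$ and all $T\ge3B\log_2N$, the optimal regret is $\Theta(\Gamma+\rho T)$, both for deterministic algorithms and for randomized algorithms against an adaptive adversary.*

**Proof.** We apply Lemma 7 with

$$k=1,\qquad M=2,\qquad \kappa=\rho/4,\qquad m=\min\{\ell,\lfloor\gamma/\rho\rfloor\},\qquad J=\lceil512/\rho^2\rceil .$$

Since $\rho\le\gamma$, we have $m\ge1$ and $m\ge\frac12\min\{\ell,\gamma/\rho\}$. Clearly, $\kappa m\le\gamma$.

By the definition of $\rho$, both $\ell$ and $\gamma/\rho$ are at least $\max\{\rho^2B,\rho\Delta\}$. Hence

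$$\frac Bm\le\frac2{\rho^2}\le J\qquad\text{and}\qquad\max\Big\{\frac1\kappa,\frac{16\Delta}m\Big\}\le\frac{32}\rho\le\sqrt{2J}.$$

Finally, $J\le513/\rho^2$, so $5mJ\le T$. The lemma gives regret at least $\rho T\sqrt{2/513}/320\ge\rho T/5200$.

Now let $\Delta=0$. The bound $\Omega(\Gamma)$ always holds. If $T<2600B/\rho^2$, then $\rho T\le51\sqrt{BT}=O(\Gamma)$. So the regret is $\Omega(\Gamma+\rho T)$ in either case, and Theorem 4 gives the matching upper bound. ■

**Theorem 9** *Let $\ell=B$, $\Delta=0$ and $\gamma\ge B/4$. Every algorithm that uses $r$ fair random bits has regret*

$$\Omega\left(\Gamma+T\sqrt{\min\{B,N,k\}}\,/\,k\right),\qquad k=2^r,$$

*against an oblivious adversary.*

**Proof.** The algorithm is a uniform mixture of $k$ deterministic buyers. The adversary of Lemma 7 can simulate all of them in advance, so it is oblivious.

Take $m=B$, $\kappa=1/4$ and $J=8$. Let $M$ be the largest even integer not exceeding $\min\{N,2k,2B\}$. Then $M\ge2$ and $M\ge\frac23\min\{B,N,k\}$. For $T\ge40B$, Lemma 7 gives the second term. For $T<40B$, that term is at most $T=O(\Gamma)$. The bound $\Omega(\Gamma)$ completes the proof. ■

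Let $r^*$ be the least number of bits that permits regret $8\Gamma$ in the original problem. Theorem 9 forces $2^{r^*}=\Omega(T/\Gamma)$, which exceeds $\min\{B,N\}$ when $T$ is sufficiently large in terms of $B$ and $N$. For such $T$, Theorems 5 and 9 give

$$\tfrac12\log_2\min\{B,N\}-O(1)\ \le\ r^*-\tfrac12\log_2\frac{T}{B\ln N}\ \le\ \log_2\min\{B,N\}+1 .$$

### 4.2 Necessity of the Assumptions

One might hope that some non-convex cost curves are harmless, at least if the curve is known and prices hardly vary. For curves on $[0,1]$, this is never the case.

**Theorem 10** *Fix $B$, $N$, $\Delta$ and $0<\varepsilon<1$. Let $g:[0,1]\to\mathbb R$ be nondecreasing and $(1-\varepsilon)$-Lipschitz with $g(0)=0$. Consider inputs with $b^t=1$ and $f^t(x)=g(x)+\lambda^tx$, where $\lambda^t\in[0,\varepsilon]$. Regret $o(T)$ against an adaptive adversary is achievable if and only if $g$ is convex.*

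**Proof.** If $g$ is convex, use WF, or Theorem 4 with $\gamma=1/T$.

Otherwise, let $(\alpha,\beta)$ be a maximal interval on which $g$ exceeds its convex envelope. On $[\alpha,\beta]$, the envelope agrees with an affine function $L$. We have $g\ge L$ on $[0,1]$, with equality at $\alpha$ and $\beta$. At $d=(\alpha+\beta)/2$, we have $g(d)>L(d)$.

The first step has no demand, and all experts buy $(\beta-\alpha)/2$. Every later step has demand $d$. Experts 1 and 2 alternate between buying $\alpha$ and $\beta$, in opposite phase, and the others copy expert 1. Their levels stay in $[0,1]$. The average cost of experts 1 and 2 in step $t>1$ is $L(d)+\lambda^td$.

Let $K=B+\Delta$. When the algorithm has level $s$, the adversary sets $\lambda^t=\varepsilon(1-s/K)$. Let $\mu$ be the slope of $L$, and put

$$P(s)=(\mu+\varepsilon)s-\frac{\varepsilon s^2}{2K}.$$

If the algorithm buys $x$, its cost exceeds the average of the two experts by exactly

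$$P(s+x-d)-P(s)+\Big[g(x)-L(x)+\frac{\varepsilon(x-d)^2}{2K}\Big].$$

The bracket is continuous and positive on $[0,1]$, so it is at least some $\delta>0$. The terms in $P$ telescope, and $P$ is bounded on $[0,K]$. The regret is therefore at least $\delta T-O(1)$. ■

It remains to justify the bound on marginal prices. The following example is a rescaled single round of the lower bound in [11].

**Proposition 11** *Suppose that only the average prices $f^t(x)/x$ are required to lie in $[0,1]$. For $T=3n$ with $n\ge2B$, an oblivious adversary forces regret $T/24$, even with convex costs and two experts.*

**Proof.** Let $\varepsilon=B/n\le1/2$. There are three phases of $n$ steps. Every step has

$$b^t=\tfrac12+\varepsilon,\qquad f^t(x)=\frac{\pi^t\,(x-1/2)^+}{2\varepsilon}.$$

The factor $\pi^t$ is $1/2$ in the first phase, a single fair random bit throughout the second, and $1$ in the third. These functions are convex and satisfy $0\le f^t(x)\le x$. The demand is $1/2$ in the first two phases and $1/2+\varepsilon$ in the third.

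Expert $i\in\{1,2\}$ buys $1/2+\varepsilon$ per step in phase $i$, and $1/2$ per step otherwise. The first expert pays $n/4$. The second pays $0$ or $n/2$. So the better one pays $n/8$ in expectation.

The total demand is $3n/2+B$. Any algorithm must therefore buy at least $B$ units beyond the free allowance of $1/2$ per step. Suppose that it buys $a$ such units in the first phase, before it sees the bit. Its expected cost is then at least

$$\frac a{4\varepsilon}+\frac12\cdot\frac{B-a}{2\varepsilon}=\frac n4 .$$

The expected regret is at least $n/8=T/24$. ■

FIFO accounting changes the cost of a buyer with a buffer of size $B$ by at most $B$. Hence Theorems 2 and 3 of [11] have to be read with a bound on marginal prices, as in Section 1.2.
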